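\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Ev}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\nx}{{\circ}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\mk}{\mathsf{mark}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\lp}{\mathsf{loop}}
\newcommand{\leg}{\mathsf{leg}}
\newcommand{\store}{\mathsf{store}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\seg}{\mathsf{seg}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{It's a Small Term After All: The Size of Safety Completions
for B\"uchi Automata and LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{It's a Small Term After All}
\institute{}
\maketitle

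\begin{abstract}
Safety completions need not be huge. Ciccone, Dagnino and Ferrando showed that
every LTL property can be partially monitored through two terms of the Linear
Time $\nu$-calculus, denoting the safety completions of the property and of its
negation. Their encoding is exponential in the B\"uchi automaton, which gives a
doubly exponential bound in the formula. We remove one exponential. For a
nondeterministic B\"uchi automaton of size $m$, we build a $\nu$-term of size
$m^{O(\log m)}$, counted without sharing, that denotes its safety completion and
rejects bad prefixes without delay. The language itself has a Linear Time
$\mu$-calculus term within the same bound. For automata with Boolean guards over
arbitrarily many propositions, polynomial size is achievable if and only if
$\mathsf{NL}$ is contained in non-uniform $\mathsf{NC}^1$. For an LTL formula of
size $\ell$, the completion is denoted by a $\nu$-term (which may reject with
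delay), and also by an LTL formula, of size $2^{O(\ell)}$. Both bounds are optimal
when the number of propositions is unbounded. The main idea is to store the state
of the automaton in the position at which a recursion variable is called.
\end{abstract}

\section{Introduction}\label{sec:intro}

Runtime verification checks a property against an execution while that execution
is being produced. A monitor reads a finite prefix. It reports a violation when no
continuation satisfies the property, and satisfaction when all of them
do~\cite{BLS}. After some prefixes, neither report will ever be
possible~\cite{PZ}. Ciccone, Dagnino and Ferrando~\cite{CDF} deal with this through
the \emph{safety completion} $\Gamma(P)$, the least safety property containing a
property $P$. The completions of $P$ and of its complement determine both
verdicts, and also the moment at which the monitor may give up. A language of
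safety properties is therefore enough to describe monitors. They propose the
Linear Time $\nu$-calculus (LT$\nu$), whose terms can be executed directly, and
prove that it expresses the completion of every formula of Linear Temporal Logic
(LTL).

The difficulty is the size of these terms. The encoding in~\cite{CDF} unfolds a
B\"uchi automaton into the tree of its simple paths, which has at least $(n-1)!$
nodes for a complete graph on $n$ states. For an LTL formula, the resulting bound
is doubly exponential. The obstacle looks structural. An automaton is a system of
simultaneous equations, whereas a term can only jump back to an enclosing binder,
forgetting where it came from. The general method for eliminating simultaneous
fixpoints is exponential~\cite{Bekic,BFL}, and in the analogous passage from
automata to regular expressions an exponential cost is unavoidable~\cite{EZ}.

In this paper, we show that over infinite traces this obstacle can be avoided. A
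recursive call does remember one thing, namely the position of the trace at which
it is made. We single out sparse \emph{marked} positions that a term can recognise
by looking ahead. To record that the automaton is in state $s$ at a mark, the term
calls its variable $s$ steps before that mark. One variable then does the work of
all the states. We obtain the following results, in which the size of a term is
the size of its syntax tree.
\begin{enumerate}
\item The completion of a nondeterministic B\"uchi automaton of size $m$ has an
LT$\nu$ term of size $m^{O(\log m)}$ that rejects exactly the bad prefixes. Its
language has a term of the Linear Time $\mu$-calculus (LT$\mu$) of size
$m^{O(\log m)}$ (Theorem~\ref{thm:nba}).
\item For automata with Boolean guards over arbitrarily many propositions, the
optimal size of either translation equals, up to polynomials, the Boolean formula
size of graph reachability (Theorem~\ref{thm:reach}). Lowering our exponent to
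$o(\log m)$ is thus the same problem as improving Savitch's construction for
formulas.
\item The completion of an LTL formula of size $\ell$ is denoted by an LT$\nu$
term and by an LTL formula, each of size $2^{O(\ell)}$
(Theorems~\ref{thm:ltlnu} and~\ref{thm:ltlltl}). With unboundedly many
propositions, $2^{\Omega(\ell)}$ is necessary (Theorem~\ref{thm:lower}). If the
term must also reject without delay, our bound is $2^{O(\ell^2)}$.
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:core} presents the
construction, which reduces infinite runs to paths of polynomial length.
Sections~\ref{sec:nba} and~\ref{sec:ltl} apply it to automata and to LTL.
Section~\ref{sec:related} compares it with earlier work, and
Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

\section{Preliminaries on terms and completions}\label{sec:prelim}

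Let $AP$ be the set of the $k\ge1$ atomic propositions occurring in the automaton
or formula at hand. The set $\Ev$ of \emph{events} is a non-empty set of valuations
of $AP$. Our upper bounds hold for every $\Ev$. In the lower bounds, $\Ev$ contains
all valuations. For a trace $w=w_0w_1\cdots\in\Ev^\omega$, we write $w[i,j)$ for
$w_i\cdots w_{j-1}$, allowing $j=\infty$. This factor has \emph{period} $p\ge1$ if
$w_h=w_{h+p}$ whenever $i\le h$ and $h+p<j$.

A finite trace is \emph{bad} for $P\subseteq\Ev^\omega$ if it has no extension in
$P$. The safety completion $\Gamma(P)$ consists of the traces with no bad
prefix~\cite{AS,CDF}.

\begin{definition}[Terms]
The LT$\mu$ terms are given by
\[
t::=\top\mid\bot\mid p\mid p^\bot\mid t\land t\mid t\lor t\mid\nx t\mid X
\mid\nu X.t\mid\mu X.t ,
\]
and the LT$\nu$ terms are those without $\mu$. Terms are \emph{contractive}: there
is a $\nx$ between each binder and each occurrence of its variable. The
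\emph{size} $|t|$ is the number of nodes of the syntax tree.
\end{definition}

On a fixed trace, a term denotes a set of positions. The literal $p^\bot$ is the
negation of $p$, the term $\nx t$ holds at $i$ when $t$ holds at $i+1$, and $\nu$
and $\mu$ are the greatest and least fixpoint. For closed $t$, the set $\sem t$
contains the traces on which $t$ holds at $0$. We write $\nx^d$ for $d$ copies of
$\nx$. A term is \emph{local} if it has no binders or variables. The negation
$\neg t$ of a local term is again a local term of the same size.

In~\cite{CDF}, a closed LT$\nu$ term is executed by reducing it once per event. We
say that it \emph{survives} a finite trace $u$ if it has a reduction sequence along
$u$. Explicitly, every term survives the empty trace, and on a trace $eu$:
\begin{itemize}
\item $\top$ survives, $\bot$ does not, and a literal survives iff $e$ satisfies it;
\item $t\land t'$ survives iff both terms do, and $t\lor t'$ iff one of them does;
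\item $\nx t$ survives iff $t$ survives $u$, and $\nu X.t$ iff its unfolding
survives $eu$.
\end{itemize}
A term $t$ survives all prefixes of the traces in $\sem t$~\cite{CDF}, but it may
also survive some bad prefixes. We call $t$ \emph{prompt} if it survives no
non-empty trace that is bad for $\sem t$. The monitor that~\cite{CDF} associates
with $t$ answers $\mathsf{no}$ on $u$ when $t$ survives no trace $ue$. For a prompt
term, this happens exactly when $u$ is bad.

\begin{definition}[Automata]
A nondeterministic B\"uchi automaton (NBA) $\A$ has states $Q=\{0,\dots,n-1\}$,
initial states $I$, final states $F$, and for all $q,s\in Q$ a \emph{guard}
$g_{qs}$, which is a local term without $\nx$. Its \emph{size} is
$\sum_{q,s}|g_{qs}|$.
\end{definition}

A missing edge has guard $\bot$. On a trace $w$, a \emph{path} from $(q,i)$ to
$(s,j)$ is a sequence of states $q=\rho_i,\dots,\rho_j=s$ such that $w_h$ satisfies
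$g_{\rho_h\rho_{h+1}}$ for $i\le h<j$. A \emph{run} from $(q,i)$ is an infinite
path, and it is \emph{accepting} if it visits $F$ infinitely often. The language
$\Lang(\A)$ contains the traces with an accepting run from some $(q,0)$ with
$q\in I$. We write $\Lang^\infty(\A)$ for the traces with any run from such a pair.

An NBA is \emph{trim} if each state has an accepting run on some trace. Deleting
the other states preserves the language. By K\"onig's lemma, a trim NBA satisfies
$\Gamma(\Lang(\A))=\Lang^\infty(\A)$~\cite{AS,CDF}.

\section{Small terms via positional encoding}\label{sec:core}

Fix an NBA $\A$ with $n$ states. We show that describing its infinite runs costs
only polynomially more than describing its short paths. The latter are supplied
to the construction as a parameter.

\begin{definition}[Path terms]
Closed LT$\nu$ terms $\pi(q,s,d)$, for $q,s\in Q$ and $0\le d\le D$, are
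\emph{path terms up to length $D$} if, on every trace and at every position $i$:
\begin{description}
\item[(P1)] if $\pi(q,s,d)$ holds at $i$, there is a path from $(q,i)$ to
$(s,i+d)$;
\item[(P2)] if some run from $(q,i)$ passes through $(s,i+d)$, then $\pi(q,s,d)$
holds at $i$.
\end{description}
\end{definition}

Let us start with the marks. They must be far enough apart to leave room for a
state, and they must depend only on the future. A trace such as $e^\omega$ can then
have no marks, since all its positions look alike. We show that periodicity is the
only obstruction. The tool is a small family of fingerprints.

\begin{lemma}[Fingerprints]\label{lem:fp}
For all $W,K\ge1$ there are local terms $c_1,\dots,c_C$, depending only on the next
$W$ events, with the following property. For every $x\in\Ev^W$ and every set of at
most $K$ other words of $\Ev^W$, some $c_a$ holds on $x$ and on none of those words.
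The number $C$ and the sizes of the terms are $\poly(k,W,K)$.
\end{lemma}

\begin{lemma}[Marks]\label{lem:mark}
There are a local term $\mk$ of size $\poly(n,k)$ and a number $G=\poly(n,k)$ such
that, on every trace, calling a position \emph{marked} when $\mk$ holds there:
\begin{enumerate}
\item distinct marked positions are more than $n$ apart;
\item if $a\le b\le\infty$ and no position of $[a+n,b)$ is marked, then
$w[a+G,b-G)$ has a period $p\le n$.
\end{enumerate}
\end{lemma}

In a long periodic stretch, the state cannot be stored in the position. However,
there the automaton can be made to spend almost all its time on a single loop, and
a term can follow a single loop with one binder.

\begin{lemma}[Loops]\label{lem:loop}
Suppose that a finite factor $w[a,b)$ has a period $p\le n$ and that there is a
path from $(q,a)$ to $(s,b)$. Then some path from $(q,a)$ to $(s,b)$ is in one and
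the same state at positions $i_0<\dots<i_h$, where $h\ge0$ and consecutive members
of the sequence $a,i_0,\dots,i_h,b$ differ by at most $n^3$.
\end{lemma}

From now on let $D=2G+n^3$, and fix path terms up to length $D$.
Figure~\ref{fig:terms} gives the construction. A $\leg$ follows a path made of a
short initial part, repeated short returns to one state, and a short final part.
The term $\store$ is used $n$ steps before a mark. It guesses the state $s$ at the
mark, checks the guess by looking ahead, and continues $s$ steps before the mark.
The bodies of $\Phi$ and $\Psi$ recover $s$ by measuring the distance to the mark.

\begin{figure}[t]
\centering
\fbox{$\begin{aligned}
\jump_{q,s}(t)&=\textstyle\bigvee_{0\le d\le D}\big(\pi(q,s,d)\land\nx^d t\big)\\
\lp_r(t)&=\textstyle\bigvee_{1\le d\le D}\big(\pi(r,r,d)\land\nx^d t\big)\\
\leg^\sigma_{q,s}(t)&=\textstyle\bigvee_r
  \jump_{q,r}\big(\sigma Z.(\lp_r(Z)\lor\jump_{r,s}(t))\big)
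  \qquad(\sigma\in\{\mu,\nu\})\\
\store_q(t)&=\textstyle\nx^n\mk\land\bigvee_s\big(\pi(q,s,n)\land\nx^{n-s}t\big)\\[2mm]
\go^\nu_q(t)&=\textstyle\bigvee_s\leg^\nu_{q,s}(\store_s(t))\\
\Phi&=\textstyle\nu X.\bigvee_q\nx^q\big(\mk\land\go^\nu_q(X)\big)\\
t^\nu_\A&=\textstyle\bigvee_{q\in I}\go^\nu_q(\Phi)\\[2mm]
\go^\mu_q(t)&=\textstyle\bigvee_s\leg^\mu_{q,s}(\store_s(t))\lor
  \bigvee_{f\in F}\jump_{q,f}(\nu Z.\lp_f(Z))\\
\step_q(X,Y)&=\textstyle\go^\mu_q(Y)\lor\bigvee_{f\in F}\leg^\mu_{q,f}(\go^\mu_f(X))\\
\Psi&=\textstyle\nu X.\mu Y.\bigvee_q\nx^q\big(\mk\land\step_q(X,Y)\big)\\
t^\mu_\A&=\textstyle\bigvee_{q\in I}\go^\mu_q(\Psi)
\end{aligned}$}
\caption{The terms of an NBA. Unrestricted indices range over
$Q=\{0,\dots,n-1\}$, and $Z$ is not free in $t$.}
\label{fig:terms}
\end{figure}

\begin{example}
Let $n=3$, and let $10$ and $17$ be consecutive marks. Consider a run that is in
state $2$ at position $10$ and in state $1$ at position $17$. The variable $X$ is
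called at position $8$. The only mark among $8,9,10$ is two steps ahead, so the
evaluation resumes with $\go^\nu_2(X)$ at $10$. A leg leads to position $14$, where
$\store$ checks the path up to $17$ and calls $X$ at $16$.
\end{example}

The next lemma says that legs describe only real paths, and that one leg suffices
to get from a mark to the next.

\begin{lemma}[Legs]\label{lem:leg}
Fix a trace and values for the free variables of $t$.
\begin{enumerate}
\item If $\leg^\mu_{q,s}(t)$ holds at $i$, there is a path from $(q,i)$ to some
$(s,j)$ such that $t$ holds at $j$. If $\leg^\nu_{q,s}(t)$ holds at $i$, there is
such a path or a run from $(q,i)$.
\item Let $\rho$ be a run from $(q,i)$ and let $j\ge i$. If no position of
$[i+n,j)$ is marked and $t$ holds at $j$, then $\leg^\sigma_{q,\rho_j}(t)$ holds at
$i$, for both $\sigma$.
\item Suppose that no position $\ge i+n$ is marked and that a run from $(q,i)$
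visits $F'\subseteq Q$ infinitely often. Then $\jump_{q,f}(\nu Z.\lp_f(Z))$ holds
at $i$ for some $f\in F'$.
\end{enumerate}
\end{lemma}

The operators of Figure~\ref{fig:terms} are nested a constant number of times,
whatever the transition graph is. This yields the main technical result.

\begin{theorem}\label{thm:core}
Let $\A$ be an NBA with $n$ states over $k$ propositions. Suppose that it has path
terms of size at most $\Pi$ up to the length $D=\poly(n,k)$ fixed above. Then
$t^\nu_\A$ is an LT$\nu$ term, $t^\mu_\A$ is an LT$\mu$ term, both have size at most
$\poly(n,k)\cdot\Pi$, and
\[
\sem{t^\nu_\A}=\Lang^\infty(\A),\qquad\sem{t^\mu_\A}=\Lang(\A).
\]
\end{theorem}

\section{Completions of Linear Time Properties}

It remains to choose the path terms. For arbitrary automata, we obtain them from
formulas for graph reachability. For the automata of LTL formulas, we give path
terms of polynomial size, which use fixpoints themselves.

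\subsection{B\"uchi Automata}\label{sec:nba}

Following Savitch~\cite{Savitch}, let $\pi(q,s,0)$ be $\top$ if $q=s$ and $\bot$
otherwise, let $\pi(q,s,1)=g_{qs}$, and for $d\ge2$ let
\begin{equation}\label{eq:savitch}
\pi(q,s,d)=\textstyle\bigvee_r\big(\pi(q,r,\lceil d/2\rceil)\land
\nx^{\lceil d/2\rceil}\pi(r,s,\lfloor d/2\rfloor)\big).
\end{equation}
Since marks are found by looking ahead, the resulting term might report a
violation late. One further conjunct in $\store$ prevents this.

\begin{theorem}\label{thm:nba}
Let $\A$ be an NBA of size $m$ with $n\ge2$ states. Then $\Gamma(\Lang(\A))$ is
denoted by a prompt LT$\nu$ term of size $m^{O(\log n)}$, and $\Lang(\A)$ is denoted
by an LT$\mu$ term of size $m^{O(\log n)}$.
\end{theorem}

The logarithm in the exponent comes only from~\eqref{eq:savitch}, and we now show
that reachability is exactly what has to be paid for. Let $R(N)$ be the least size
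of a Boolean formula, built with $\land$ and $\lor$ from constants and literals
$x_{vv'},\neg x_{vv'}$, which states that vertex $N$ is reachable from vertex $1$ in
the directed graph on $\{1,\dots,N\}$ with adjacency matrix $x$. Let $T_\nu(m)$ be
the least number such that every NBA of size at most $m$ has an LT$\nu$ term of at
most that size for its completion. Here the number of propositions is arbitrary
and all valuations are events. Define $T_\mu(m)$ in the same way for LT$\mu$ terms
denoting the language.

\begin{theorem}\label{thm:reach}
There is a constant $c$ such that, for $T\in\{T_\nu,T_\mu\}$ and all $N,m\ge2$,
\[
R(N)\le T(cN^4)\qquad\text{and}\qquad T(m)\le m^c\,R(m^c).
\]
Hence $T$ is polynomially bounded iff $\mathsf{NL}$ is contained in non-uniform
$\mathsf{NC}^1$, and $T(m)=m^{o(\log m)}$ iff $R(N)=N^{o(\log N)}$.
\end{theorem}

\begin{remark}
The first inequality uses the term only on constant traces $e^\omega$. So, in the
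worst case and up to polynomials, being correct on all traces costs no more than
being correct on those where nothing ever changes.
\end{remark}

\subsection{Linear Temporal Logic}\label{sec:ltl}

LTL formulas are built from $\top$ and propositions with $\neg,\land,\nx$ and $\U$.
Disjunction, release, $\Diamond$ and $\square$ are abbreviations of linear cost. Fix
a formula $\phi$ whose syntax tree has size $\ell$.

We use a form of the usual tableau~\cite{VW}. A \emph{type} is a map from the
subformulas of $\phi$ to $\{0,1\}$, and $\tp(w)$ is the type that records their truth
values on $w$. For an event $e$ and a type $s$, let $f_e(s)$ be the unique type $q$
that agrees with $e$ on propositions, respects $\top,\neg,\land$, and satisfies
\[
q(\nx\psi)=s(\psi),\qquad
q(\psi_1\U\psi_2)=q(\psi_2)\lor\big(q(\psi_1)\land s(\psi_1\U\psi_2)\big).
\]
Put $f_{e_1\cdots e_h}(s)=f_{e_1}(\cdots f_{e_h}(s)\cdots)$, so that
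$\tp(uw)=f_u(\tp(w))$. The states of the NBA $\A_\phi$ are the types $\tp(w)$ for
$w\in\Ev^\omega$, numbered arbitrarily. It moves from $q$ to $s$ on $e$ iff
$q=f_e(s)$. A state $q$ is initial if $q(\phi)=1$, and all states are final.

\begin{lemma}\label{lem:tableau}
The NBA $\A_\phi$ is trim, has size $2^{O(\ell)}$, and satisfies
$\Lang^\infty(\A_\phi)=\Gamma(\sem\phi)$. Moreover, $f_v^{\ell+1}=f_v^{\ell}$ for
every non-empty finite trace $v$.
\end{lemma}

Theorem~\ref{thm:nba} now gives a prompt term of size $2^{O(\ell^2)}$. To improve
the exponent, we identify the end of a path by its fingerprint and evaluate the
subformulas of $\phi$ directly, up to the next occurrence of that fingerprint. A
well-chosen fingerprint occurs too early only inside a periodic stretch. There,
the last claim of Lemma~\ref{lem:tableau} shows that the state is already the
right one.

\begin{lemma}\label{lem:ltlpath}
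For every $D\ge1$, the NBA $\A_\phi$ has path terms up to length $D$ of size
$\poly(\ell,D)$.
\end{lemma}

\begin{theorem}\label{thm:ltlnu}
For every LTL formula $\phi$ of size $\ell$, the completion $\Gamma(\sem\phi)$ is
denoted by an LT$\nu$ term of size $2^{O(\ell)}$, and by a prompt LT$\nu$ term of
size $2^{O(\ell^2)}$.
\end{theorem}

Applying the theorem to $\phi$ and $\neg\phi$ gives the two terms by
which~\cite{CDF} specifies the generalised monitor of $\phi$. Executing the prompt
terms reports violation and satisfaction on exactly the same prefixes as the
abstract monitor does. As in~\cite{CDF}, the other verdicts require a validity
check, whose cost we do not study.

The same bound holds if we stay inside LTL, by a separate and simpler argument. The
formula it produces uses $\U$ both positively and negatively, so it does not
directly yield an LT$\nu$ term.

\begin{theorem}\label{thm:ltlltl}
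For every LTL formula $\phi$ of size $\ell$, the completion $\Gamma(\sem\phi)$ is
denoted by an LTL formula of size $2^{O(\ell)}$.
\end{theorem}

Finally, both $2^{O(\ell)}$ bounds are optimal up to the constant in the exponent.

\begin{theorem}\label{thm:lower}
For every $h\ge1$ there is an LTL formula of size $O(h)$, over $h+1$ propositions,
such that every LT$\mu$ term and every LTL formula denoting its completion has size
at least $2^h$.
\end{theorem}

\section{Related Work}\label{sec:related}

Our starting point is the expressiveness theorem of Ciccone, Dagnino and
Ferrando~\cite{CDF}. The use of two completions as a monitor, the choice of
LT$\nu$ and its execution rules are theirs. Aceto et al.~\cite{Best} compute the
analogous best monitorable consequence in branching time. Camerlo and
Dagnino~\cite{CD} have since studied monitorable sets in general topological
spaces, a semantic question complementary to ours.

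Bruse, Friedmann and Lange~\cite{BFL} turn a system of $n$ modal fixpoint equations
into a formula at the cost of a factor $2^{n-1}$, with subformulas shared. They
also show that a polynomial-time translation would solve parity games in polynomial
time. Their systems allow alternation and branching, whereas ours are
nondeterministic and run on traces. In that setting, Theorem~\ref{thm:nba} is the
first subexponential bound we know of in the literature, and
Theorem~\ref{thm:reach} ties the optimal size to a complexity question in both
directions. Kupke, Marti and Venema~\cite{KMV} compare size measures for fixpoint
formulas. The one we use, plain length, is the most demanding for upper bounds.

In~\cite{Cost}, Aceto et al. prove tight bounds in the opposite direction, for
removing parallel composition from monitors. Their syntax has no next operator
independent of the action, so its sizes are not directly comparable with ours.
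Kupferman and Vardi~\cite{KV} show that a finite automaton for exactly the bad
prefixes of an LTL formula may need doubly exponentially many states. Our prompt
terms describe these prefixes in singly exponential size.

Petric Mareti\'c, Torabi Dashti and Basin~\cite{MDB} proved that the completion of
an LTL property is definable in LTL. Theorems~\ref{thm:ltlltl}
and~\ref{thm:lower} add the tight size bound. Weakening a guessed set of until
operators is an idea used by Esparza, K\v ret\'insk\'y and Sickert~\cite{EKS}. The
property in our lower bound, which compares later events with the first, is a
variant of one used in~\cite{LMS}.

Several ingredients of our construction are classical. Thomas~\cite{Thomas} codes
a run in a single set of positions in monadic second-order logic, and
Potthoff~\cite{Potthoff} reduces to a single monadic fixpoint on finite trees. Those
logics can look backwards, which terms cannot. Lemma~\ref{lem:mark} is a version of
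Krieger's marker lemma~\cite{Krieger} with small formulas. Its proof combines
Karp--Rabin fingerprints~\cite{KR} with colour reduction in the style
of~\cite{CV,Linial}. Lemma~\ref{lem:loop} is the pumping argument behind normal
forms for unary automata~\cite{Chrobak}.

\section{Conclusions and Future Work}\label{sec:concl}

Terms are much closer in size to nondeterministic automata than state elimination
suggests. The overhead is quasi-polynomial in general, and for the automata of LTL
formulas the resulting terms are singly exponential in the formula. These bounds
are asymptotic. The polynomials involved have high degree, and we make no claim
about the speed at which the terms execute.

Three questions remain open. Our lower bounds use a growing set of propositions, so
they leave room for a polynomial translation of automata over a fixed alphabet. We
do not know whether prompt terms for LTL can have size $2^{O(\ell)}$. Nor do we
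know whether Theorems~\ref{thm:ltlnu} and~\ref{thm:ltlltl} can be combined, that
is, whether completions have singly exponential formulas in the syntactic safety
fragment of LTL.

\appendix
\section{Appendix}

We use three standard facts of circuit complexity. Symmetric Boolean functions have
formulas of polynomial size, and non-uniform $\mathsf{NC}^1$ consists of the
problems with formulas of polynomial size~\cite{Wegener}. Directed reachability is
$\mathsf{NL}$-complete under projections~\cite{Immerman}.

\subsection{Supplement to Section~\ref{sec:core}}

\begin{proof}[of Lemma~\ref{lem:fp}]
Read the $kW$ truth values in $x\in\Ev^W$ as the binary digits of a number
$\mathrm{val}(x)$. Our terms express the conditions
$\mathrm{val}(x)\equiv r\pmod p$, where $p$ is one of the first $KkW+1$ primes and
$0\le r<p$. These primes are polynomially bounded.

For $y\ne x$, the number $|\mathrm{val}(x)-\mathrm{val}(y)|$ is positive and less
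than $2^{kW}$, so it has at most $kW$ prime divisors. Given at most $K$ words $y$,
one of our primes therefore divides none of the differences. The residue of
$\mathrm{val}(x)$ modulo this prime gives the required condition.

If the digit of weight $2^j$ is repeated $(2^j\bmod p)$ times, the condition becomes
a symmetric function of at most $kWp$ inputs. So it has a formula of polynomial
size. Each of its literals is a literal over $AP$ preceded by fewer than $W$ copies
of $\nx$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:mark}]
Take $c_1,\dots,c_C$ from Lemma~\ref{lem:fp} with $W=2n+1$ and $K=n$. The
\emph{colour} of a position $i$ is the least $\alpha$ such that $c_\alpha$ holds at
$i$ and fails at $i+1,\dots,i+n$. If there is none, $i$ is \emph{uncoloured}. Two
coloured positions $i<j\le i+n$ have different colours, because the term indexed by
the colour of $i$ fails at $j$.

A position $j\ge n$ is a \emph{minimum} if it is coloured and no position of
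$[j-n,j+n]$ has a smaller colour. We mark $i$ when $i+n$ is a minimum. This is
expressed by the following local terms, of size $\poly(n,k)$:
\begin{gather*}
\mathsf{sep}_\alpha=c_\alpha\land\bigwedge_{1\le h\le n}\nx^h\neg c_\alpha,\qquad
\mathsf{col}_\alpha=\mathsf{sep}_\alpha\land
  \bigwedge_{\beta<\alpha}\neg\mathsf{sep}_\beta,\\
\mk=\bigvee_\alpha\Big(\nx^n\mathsf{col}_\alpha\land
  \bigwedge_{\beta<\alpha}\ \bigwedge_{0\le h\le 2n}\nx^h\neg\mathsf{col}_\beta\Big).
\end{gather*}
Two minima at distance at most $n$ would have the same colour. This proves item~1.

For item~2, let $G=(C+1)n$ and $J=[a+G,b-G)$, which we may assume non-empty. Suppose
that some position of $J$ is coloured. Starting from it, and as long as the current
position is not a minimum, move by at most $n$ to a position of smaller colour.
There are at most $C-1$ moves, so we stay in $[a+2n,b)$ and stop at a minimum $j$.
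Then $j-n\in[a+n,b)$ is marked, contrary to the hypothesis.

Thus every $i\in J$ is uncoloured. By Lemma~\ref{lem:fp}, the window $w[i,i+W)$
equals $w[i+p_i,i+p_i+W)$ for some $1\le p_i\le n$. In particular, it has period
$p_i$. Let $i_0=a+G$ and $p=p_{i_0}$. We show by induction on $i\in J$ that
$w[i_0,i+W)$ has period $p$. This holds for $i=i_0$. For $i>i_0$, the only new
position is $h=i+2n$. Since $h-p_i-p\ge i$, we have
\[
w_h=w_{h-p_i}=w_{h-p_i-p}=w_{h-p}.
\]
The outer equalities use the period of the window at $i$, and the middle one uses
the induction hypothesis. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:loop}]
If $b-a<np$, take $h=0$ and $i_0=a$. Otherwise the given path has the same state $r$
at two of the positions $a,a+p,\dots,a+np$, say $i_0$ and $i_0+\lambda$. Both
$i_0-a$ and $\lambda$ are at most $n^2$, and $p$ divides $\lambda$. Put
$i_h=i_0+h\lambda$. By periodicity, there is a path from $(r,i_h)$ to $(r,i_{h+1})$
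whenever $i_{h+1}\le b$.

Choose the largest $h$ such that $i_h\le b$ and there is a path from $(r,i_h)$ to
$(s,b)$. It suffices to show that $b-i_h<n\lambda$. If not, this path has the same
state $r'$ at two positions $i_{h+x}$ and $i_{h+y}$ with $0\le x<y\le n$. Shift its
part between $i_h$ and $i_{h+x}$ to the right by $(y-x)\lambda$. By periodicity, we
get a path from $(r,i_{h+y-x})$ to $(r',i_{h+y})$, which continues to $(s,b)$. This
contradicts the choice of $h$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:leg}]
\emph{Item 1.} By (P1), there is a path from $(q,i)$ to some $(r,i')$ such that $i'$
is in the set $V$ denoted by $\sigma Z.(\lp_r(Z)\lor\jump_{r,s}(t))$. At each
$h\in V$, either $\jump_{r,s}(t)$ holds, which by (P1) completes the required path,
or there is a path from $(r,h)$ to $(r,h')$ with $h<h'\in V$. If the second case
repeats forever, we obtain a run. For $\sigma=\mu$, we can choose $h'$ in an earlier
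approximant of the least fixpoint than $h$, so the first case eventually occurs.

\emph{Item 2.} If $j-i\le2G$, take $r=q$, a first jump of length $0$ and a last jump
of length $j-i$. Otherwise $w[i+G,j-G)$ has a period at most $n$, by
Lemma~\ref{lem:mark}. Replace the part of $\rho$ between $i+G$ and $j-G$ by the path
of Lemma~\ref{lem:loop}. The result is a run from $(q,i)$ through $(\rho_j,j)$. It is
in one state $r$ at positions $i_0<\dots<i_h$, and consecutive members of
$i,i_0,\dots,i_h,j$ differ by at most $G+n^3\le D$. In both cases, (P2) shows that
all the path terms needed hold, and finitely many unfoldings of $Z$ prove the claim.

\emph{Item 3.} By Lemma~\ref{lem:mark}, $w[i+G,\infty)$ has a period $p\le n$.
Consider the graph on $Q\times\{0,\dots,p-1\}$ with an edge from $(r,h)$ to
$(r',(h+1)\bmod p)$ when $w_{i+G+h}$ satisfies $g_{rr'}$. The given run $\rho$
induces a walk from $(\rho_{i+G},0)$ that visits some vertex $(f,h)$ with $f\in F'$
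infinitely often. A shortest walk to this vertex and a shortest cycle through it
both have length at most $n^2$. Follow $\rho$ for $G$ steps, then this walk, then
this cycle forever. We get a run that reaches $f$ within $D$ steps and returns to it
at intervals of at most $D$. By (P2), the positions of these visits form a
post-fixed point of $\lp_f$, and the claim follows. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

Each operator $O$ among $\jump,\lp,\leg,\store,\go$ satisfies
$|O(t)|\le\poly(n,k)\cdot(\Pi+|t|)$. The final terms are obtained by a constant
number of such steps and of disjunctions over $Q$, which gives the size bound. They
are contractive because $d\ge1$ in $\lp$ and $n-s\ge1$ in $\store$.

Fix a trace. We allow sets of positions as arguments of the operators, and we first
record three facts.
\begin{description}
\item[(A)] Let $j$ be marked and let $s\in Q$ with $s\le j$. Then
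$\bigvee_q\nx^q(\mk\land t_q)$ holds at $j-s$ iff $t_s$ holds at $j$.
\item[(B)] If $\go^\nu_q(V)$ holds at $i$, then there is a run from $(q,i)$, or
there is a path from $(q,i)$ to some $(s,j)$ such that $j\ge i+n$ is marked and
$j-s\in V$. The same holds for $\go^\mu_q(V)$, with ``accepting run'' in place of
``run''.
\item[(C)] Let $\rho$ be a run from $(q,i)$. Suppose that either no position
$\ge i+n$ is marked, or the first such position $j$ satisfies $j-\rho_j\in V$. Then
$\go^\nu_q(V)$ holds at $i$. If $\rho$ is accepting, so does $\go^\mu_q(V)$.
\end{description}
Fact (A) holds because, by Lemma~\ref{lem:mark}, $j$ is the only marked position in
$[j-s,j-s+n)$. Fact (B) follows from Lemma~\ref{lem:leg}(1) and (P1), noting that
$\nu Z.\lp_f(Z)$ with $f\in F$ yields an accepting run. For (C), if $j$ exists, then
$\store_{\rho_{j-n}}(V)$ holds at $j-n$ by (P2), and Lemma~\ref{lem:leg}(2) applies
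to the position $j-n$. If $j$ does not exist, use Lemma~\ref{lem:leg}(3), with
$F'=F$ for $\go^\mu$ and with $F'=Q$ for $\go^\nu$. In the latter case, note that
$\jump_{q,f}(\nu Z.\lp_f(Z))$ implies $\leg^\nu_{q,s}(t)$ for all $s$ and $t$.

\paragraph{Soundness of $t^\nu_\A$.}
Suppose that $\go^\nu_q(\Phi)$ holds at $i$. By (B), there is a run from $(q,i)$, or
a non-empty path to some $(s,j)$ such that $j$ is marked and $\Phi$ holds at $j-s$.
In the second case, unfolding $\Phi$ and applying (A) shows that $\go^\nu_s(\Phi)$
holds at $j$, so we can repeat the argument. Whether or not the repetition ends, we
obtain a run from $(q,i)$.

\paragraph{Completeness of $t^\nu_\A$.}
Let $S$ be the set of positions $j-s\ge0$ such that $j$ is marked and there is a run
from $(s,j)$. By (C), $\go^\nu_q(S)$ holds at $i$ whenever there is a run from
$(q,i)$. By (A), $S$ is then a post-fixed point of the body of $\Phi$, so $\Phi$
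holds throughout $S$. By monotonicity, $\go^\nu_q(\Phi)$ holds at $0$ whenever there
is a run from $(q,0)$.

\paragraph{Soundness of $t^\mu_\A$.}
Write $\Psi=\nu X.\mu Y.B(X,Y)$ and let $P$ be the set it denotes. Then
$P=\mu Y.B(P,Y)$. Let $P_\alpha$ be the ordinal approximants of this least fixpoint.
Call $(s,j)$ \emph{pending} if $j$ is marked and $j-s\in P$. Its \emph{rank} is the
least $\alpha$ with $j-s\in B(P,P_\alpha)$. For this $\alpha$, (A) shows that
$\step_s(P,P_\alpha)$ holds at $j$. By (B) and Lemma~\ref{lem:leg}(1), one of the
following starts at $(s,j)$:
\begin{itemize}
\item an accepting run;
\item a non-empty path to a pending pair of smaller rank;
\item a non-empty path that visits $F$ and ends in a pending pair.
\end{itemize}
The second case cannot occur infinitely many times in a row. Concatenating, we get an
accepting run from every pending pair. By (B), if $\go^\mu_q(\Psi)$ holds at $0$,
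there is an accepting run from $(q,0)$.

\paragraph{Completeness of $t^\mu_\A$.}
Let $S$ be the set of positions $j-s\ge0$ such that $j$ is marked and there is an
accepting run from $(s,j)$. Let $V=\mu Y.B(S,Y)$. We claim that $\step_q(S,V)$ holds
at $i$ for every accepting run $\rho$ from $(q,i)$. Let $h\ge i$ be the first
position with $\rho_h\in F$, and argue by induction on $h-i$.

If no position $\ge i+n$ is marked, (C) gives $\go^\mu_q(V)$ at $i$. Otherwise let
$j$ be the first such position. If $h\le j$, then $\go^\mu_{\rho_h}(S)$ holds at $h$
by (C), so $\leg^\mu_{q,\rho_h}(\go^\mu_{\rho_h}(S))$ holds at $i$ by
Lemma~\ref{lem:leg}(2). If $h>j$, the induction hypothesis gives
$\step_{\rho_j}(S,V)$ at $j$. Then $j-\rho_j\in B(S,V)=V$ by (A), and (C) gives
$\go^\mu_q(V)$ at $i$. This proves the claim.

The claim and (A) yield $S\subseteq B(S,V)=\mu Y.B(S,Y)$, so $\Psi$ holds throughout
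$S$. By (C), $\go^\mu_q(\Psi)$ holds at $0$ whenever there is an accepting run from
$(q,0)$. \qed

\subsection{Proof of Theorem~\ref{thm:nba}}

If $\Lang(\A)$ is empty, take $\bot$. Otherwise trim $\A$, which increases neither
its size nor its number of states. The terms~\eqref{eq:savitch} hold exactly when the
corresponding path exists, so they are path terms. The recursion has
$\lceil\log_2 d\rceil$ levels, each making $2n$ recursive calls and adding $O(nd)$
symbols. For $d=\poly(n,k)$, the size is therefore $m^{O(\log n)}$.
Theorem~\ref{thm:core} now gives everything except promptness.

Let $\delta$ be the nesting depth of $\nx$ in $\mk$, and let $H=n+\delta$. Redefine
\[
\store_q(t)=\nx^n\mk\land\bigvee_s\Big(\pi(q,s,n)\land
\nx^n\big(\textstyle\bigvee_{s'}\pi(s,s',H)\big)\land\nx^{n-s}t\Big).
\]
The new conjunct holds along every run. So (B) and (C) remain true and the denotation
of $t^\nu_\A$ is unchanged. The size bound still holds, since $H=\poly(n,k)$.

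Let $u$ be a non-empty bad prefix. Say that a term \emph{survives at $i$} if it
survives the suffix of $u$ starting at $i$, which is empty for $i\ge|u|$. Call
$(q,i)$ \emph{reachable} if there is a path on $u$ from an initial state at position
$0$ to $(q,i)$. Since $\A$ is trim and $u$ is bad, reachable pairs have $i<|u|$. We
claim:
\begin{description}
\item[(D)] If $(q,i)$ is reachable and $\pi(q,s,d)$ survives at $i$, then $(s,i+d)$
is reachable. In particular, $i+d<|u|$.
\end{description}
For $d\le1$, this holds because $i<|u|$. For $d\ge2$, apply the induction hypothesis
to the two halves of a surviving disjunct of~\eqref{eq:savitch}, in order.

Suppose that $(q,i)$ is reachable and that $\go^\nu_q(\Phi)$ survives at $i$. Follow
surviving disjuncts through the leg. By (D), every jump or loop leads to a reachable
pair. Loops advance the position, so only finitely many are taken, and we arrive at a
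$\store$. This gives a reachable pair $(s,j)$ with $j>i$ such that $\mk$ and some
$\pi(s,s',H)$ survive at $j$, and $\Phi$ survives at $j-s$.

By (D), $j+H<|u|$. Hence, at every position less than $j+n$, the term $\mk$ inspects
only events of $u$. It survives there iff it holds there on a fixed infinite extension
of $u$. By Lemma~\ref{lem:mark}(1), the surviving disjunct in the unfolding of $\Phi$
at $j-s$ is the one with index $s$. So $\go^\nu_s(\Phi)$ survives at $j$.

If $t^\nu_\A$ survived $u$, we could start this argument at some $(q,0)$ with
$q\in I$ and repeat it forever. This would give reachable pairs at unbounded
positions, which is impossible. \qed

\subsection{Proof of Theorem~\ref{thm:reach}}

The functions $T_\nu$ and $T_\mu$ are non-decreasing by definition. So is $R$, as we
can isolate a vertex by substituting constants.

For the upper bound, trim the automaton. For $d\ge1$, a path from $(q,i)$ to
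$(s,i+d)$ is a path from $(q,0)$ to $(s,d)$ in the graph on $Q\times\{0,\dots,d\}$
that has an edge from $(r,h)$ to $(r',h+1)$ iff $\nx^hg_{rr'}$ holds at $i$. In an
optimal reachability formula, substitute these terms, their negations, or constants
for the literals. This gives path terms of size at most $(m+D)\,R(n(D+1))$. Since
$n,k\le m$, Theorem~\ref{thm:core} gives the bound.

For the lower bound, take the propositions $x_{vv'}$ and the NBA with states $(v,h)$,
where $1\le v\le N$ and $0\le h<N$. It starts in $(1,0)$ and moves from $(v,h)$ to
$(v',h+1)$ under the guard $x_{vv'}$. Each state $(N,h)$ also has a self-loop with
guard $\top$, and all states are final. Its size is $O(N^4)$. By K\"onig's lemma, its
language is its own completion. It accepts $e^\omega$ iff $N$ is reachable from $1$ in
the graph $e$.

Let $t$ be an LT$\mu$ term for this language. The trace $e^\omega$ is the unfolding of
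a single point with a self-loop, so on it $t$ can be evaluated in the two-element
lattice. There $\nx$ is the identity, and the greatest and least fixpoints of a
monotone map $g$ are $g(1)$ and $g(0)$. Erase all binders and all occurrences of
$\nx$, replace the $\nu$-variables by $\top$, and replace the $\mu$-variables by
$\bot$. The result is a reachability formula of size at most $|t|$.

The two inequalities show that $T$ is polynomially bounded iff $R$ is, and that
$T(m)=m^{o(\log m)}$ iff $R(N)=N^{o(\log N)}$. By the facts recalled at the start of
the appendix, $R$ is polynomially bounded iff $\mathsf{NL}$ is contained in
non-uniform $\mathsf{NC}^1$. \qed

\subsection{Supplement to Section~\ref{sec:ltl}}

\begin{proof}[of Lemma~\ref{lem:tableau}]
There are at most $2^\ell$ states, and they are closed under every $f_e$. The type
$f_e(s)$ determines $e$, so each guard is $\bot$ or a conjunction of $k$ literals.
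The types of the suffixes of $w$ form a run from $\tp(w)$ on $w$. Hence $\A_\phi$ is
trim and $\sem\phi\subseteq\Lang^\infty(\A_\phi)$. As the latter is a safety property,
it contains $\Gamma(\sem\phi)$. Conversely, if a run from an initial state reaches
$\tp(w')$ after a prefix $u$, then that initial state is $f_u(\tp(w'))=\tp(uw')$. So
$uw'$ satisfies $\phi$, and $u$ is not bad.

For the last claim, fix a type $s$. Label the positions of $\cdots vvv$ with types,
from right to left, by applying the maps $f_e$ starting from $s$. Number the copies
of $v$ as $1,2,\dots$ from the right, so that copy $j$ begins with the label
$f_v^j(s)$. It suffices to show, by induction on the subformula $\psi$, that the
sequence of values of $\psi$ is the same on all copies $j\ge|\psi|$.

This is clear for atoms and Boolean connectives. The values of $\nx\psi$ on copy $j$
are determined by those of $\psi$ on copies $j$ and $j-1$. For
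$\theta=\psi_1\U\psi_2$, let $h=\max(|\psi_1|,|\psi_2|)$ and
$x_j=f_v^j(s)(\theta)$. For $j\ge h$, the values of $\theta$ on copy $j$ are a fixed
monotone function of $x_{j-1}$. In particular, $x_j=g(x_{j-1})$ for a fixed monotone
$g\colon\{0,1\}\to\{0,1\}$. Every such $g$ is idempotent, so $x_j=x_h$ for $j\ge h$.
Thus all copies $j\ge h+1$ agree on $\theta$, and $h+1\le|\theta|$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:ltlpath}]
Fix a local term $c$ and a state $s$. For a subformula $\psi$ and $b\in\{0,1\}$, put
\[
\nxt_{\psi,b}(t)=\nx\big((c\land[s(\psi)=b])\lor(\neg c\land t)\big),
\]
where the bracket is $\top$ if the equation holds and $\bot$ otherwise. Define closed
LT$\nu$ terms $\psi^b$ by $\top^1=\top$, $\top^0=\bot$, $p^1=p$, $p^0=p^\bot$ and,
writing $\theta=\psi_1\U\psi_2$,
\begin{gather*}
(\neg\psi)^b=\psi^{1-b},\qquad(\nx\psi)^b=\nxt_{\psi,b}(\psi^b),\\
(\psi_1\land\psi_2)^1=\psi_1^1\land\psi_2^1,\qquad
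(\psi_1\land\psi_2)^0=\psi_1^0\lor\psi_2^0,\\
\theta^1=\nu Z.\big(\psi_2^1\lor(\psi_1^1\land\nxt_{\theta,1}(Z))\big),\qquad
\theta^0=\nu Z.\big(\psi_2^0\land(\psi_1^0\lor\nxt_{\theta,0}(Z))\big).
\end{gather*}
Each has size $O(\ell\,|c|)$. Suppose that $c$ holds at some position greater than
$i$, and let $j$ be the first one. Then $\psi^b$ holds at $i$ iff
$f_{w[i,j)}(s)(\psi)=b$. This follows by induction on $j-i$ and then on $\psi$: after
one unfolding, the clauses are those defining $f_{w_i}$, and $\nxt$ reads its value
from $s$ exactly when $i+1=j$. Consequently, for a state $q$, the term
\[
\seg_c(q,s)=\textstyle\bigwedge_\psi\psi^{q(\psi)}
\]
holds at $i$ iff there is a path from $(q,i)$ to $(s,j)$.

Let $c$ range over the terms of Lemma~\ref{lem:fp} for $W=\ell D$ and $K=D$. Let
$\pi(q,s,0)$ be $\top$ if $q=s$ and $\bot$ otherwise. For $1\le d\le D$, let
\[
\pi(q,s,d)=\bigvee_c\Big(\nx^dc\land\seg_c(q,s)\land
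\bigwedge_{0<h<d}\nx^h\big(\neg c\lor\seg_c(s,s)\big)\Big).
\]
Since $k\le\ell$, this term has size $\poly(\ell,D)$.

For (P1), suppose that the disjunct of $c$ holds at $i$. The positions in
$[i+1,i+d]$ where $c$ holds include $i+d$, and they cut $w[i,i+d)$ into segments. The
first carries a path from $q$ to $s$, and each of the others carries a path from $s$
to $s$.

For (P2), let $\rho$ be a run from $(q,i)$ with $\rho_{i+d}=s$. Choose $c$ to hold on
the window of length $W$ at $i+d$, and to fail on every different window starting in
$[i+1,i+d)$. Suppose that $c$ holds at a position $j$ of that interval, and put
$v=w[j,i+d)$. The windows at $j$ and $j+|v|$ are equal, and $W\ge\ell|v|$. So
$w[j,\infty)$ begins with $v^{\ell+1}$. With $z=\rho_{j+(\ell+1)|v|}$,
Lemma~\ref{lem:tableau} gives
\[
\rho_j=f_v^{\ell+1}(z)=f_v^{\ell}(z)=\rho_{i+d}=s.
\]
Thus $\rho$ is in state $s$ at every position of $[i+1,i+d]$ where $c$ holds, and the
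disjunct of $c$ holds at $i$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ltlnu}]
For $\A_\phi$, we have $n\le2^\ell$ and $k\le\ell$, so $D=2^{O(\ell)}$. The first bound
follows from Theorem~\ref{thm:core} with Lemmas~\ref{lem:tableau}
and~\ref{lem:ltlpath}. The second follows from Theorem~\ref{thm:nba} applied to
$\A_\phi$, after adding an isolated state if it has only one. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ltlltl}]
Let $M$ be a set of until subformulas of $\phi$. For a subformula $\psi$, let $\psi_M$
be obtained by turning the main operator of each member of $M$ into the weak until
$\alpha\mathbin{\mathcal W}\beta=\neg(\neg\beta\U(\neg\alpha\land\neg\beta))$. Written
out, $\psi_M$ has size $2^{O(\ell)}$.

Fix a trace $w$. Call a sequence $\rho$ of arbitrary types \emph{consistent} if
$\rho_i=f_{w_i}(\rho_{i+1})$ for all $i$. Let $\rho^M_i(\psi)$ be the truth value of
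$\psi_M$ at $i$. Each $\rho^M$ is consistent, because $\mathcal U$ and $\mathcal W$
obey the same expansion law.

Conversely, every consistent $\rho$ is some $\rho^M$. We build $M$ by going through
the subformulas in order of size. Only $\theta=\psi_1\U\psi_2$ involves a choice. Let
$a_i,b_i,x_i$ be the values of $\psi_1,\psi_2,\theta$ in $\rho_i$. The equations
$x_i=b_i\lor(a_i\land x_{i+1})$ determine $x_i$, unless $a_j\land\neg b_j$ holds for
all $j\ge i$. The exceptional positions form a final segment, possibly empty, on which
$x_i$ is constant. There the strong until is false and the weak until is true. So we
put $\theta$ in $M$ iff the segment is non-empty and the constant is $1$.

The runs of $\A_\phi$ are the consistent sequences that stay in its set $Q$ of states.
By Lemma~\ref{lem:tableau}, $\Gamma(\sem\phi)$ is therefore denoted by
\[
\bigvee_M\Big(\phi_M\land\square\bigvee_{q\in Q}
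\Big(\bigwedge_{q(\psi)=1}\psi_M\land\bigwedge_{q(\psi)=0}\neg\psi_M\Big)\Big),
\]
which has size $2^{O(\ell)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Take the propositions $p_1,\dots,p_h,\#$. The \emph{value} of an event is its
restriction to $p_1,\dots,p_h$. Let
\[
\mathit{eq}=\textstyle\bigwedge_{1\le j\le h}(p_j\leftrightarrow\square\Diamond p_j),
\qquad\phi=\mathit{eq}\land\nx\square(\mathit{eq}\to\#).
\]
This formula has size $O(h)$. Let $P$ be the safety property stating that every later
event with the same value as the first event satisfies $\#$. On any trace,
$\mathit{eq}$ holds at exactly the positions carrying one particular value, so
$\sem\phi\subseteq P$. Every non-empty prefix of a trace in $P$ extends to a model of
$\phi$: repeat forever the event that has the first value and satisfies $\#$. Hence
$\Gamma(\sem\phi)=P$.

For $S\subseteq\{0,1\}^h$, let $w_S$ list the values in $S$ on events without $\#$,
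and then continue with events satisfying $\#$. Then $ew_S\in P$ iff the value of $e$
is not in $S$.

Let $t$ be an LT$\mu$ term for $P$. Its Fischer--Ladner closure has at most $|t|$
members~\cite{Kozen}. By contractivity, unfolding the binders that are not below a
$\nx$ turns $t$ into a Boolean combination of literals and of terms $\nx t'$ with $t'$
in the closure. So the truth of $t$ on $ew$ depends only on $e$ and on which members
of the closure hold on $w$. The same is true of an LTL formula and its subformulas.
Distinct traces $w_S$ must therefore satisfy distinct sets of members. This gives
$2^{|t|}\ge2^{2^h}$. \qed
\end{proof}

\end{document}
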